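\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Sharp comparison bounds for nonsymmetric algebraic V-cycles\\ with and without adjoint post-smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

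\begin{document}
\maketitle

\begin{abstract}
In algebraic multigrid with $B$-orthogonal coarse-grid corrections, the post-smoother can be the pre-smoother itself or its $B$-adjoint. For two grids and a $B$-normal smoother, Nabben and Rooch showed that the resulting error operators $E$ and $E_+$ have the same $B$-norm. We determine what remains of this identity in the V-cycle, assuming that all smoothers are strict contractions. If their sector angles are at most $\theta<\pi/2$, then $|\norm{E}_B-\norm{E_+}_B|\le s\,(1-\norm{E}_B)$ with $s=\sin\theta$, for any number of grids. For normal smoothers we find the best constant $s$ for each number of grids. It is $0$ for two grids, $\tan(\theta/2)$ for three and $\sqrt2\sin(\theta/2)$ for four, and it increases to $\sin\theta$. Without a uniform bound on the angle, $E$ and all two-grid methods can converge uniformly while $\norm{E_+}_B$ tends to one exponentially in the number of levels, even for normal smoothers. The level-independent bound comes from a Schwarz--Pick inequality that compares any two families of smoothers on the same hierarchy, and we prove that this inequality is optimal. For Hermitian positive definite problems whose Galerkin matrices are all M-matrices, it shows that reordering the Gauss--Seidel sweeps changes $1-\norm{E}_A$ by a factor of at most $3+2\sqrt2$. No approximation or regularity property is used.
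\end{abstract}

\section{Introduction}\label{sec:intro}

Algebraic multigrid (AMG) solves a linear system $Ax=b$ by combining smoothing steps on a hierarchy of nested spaces. For Hermitian positive definite (HPD) matrices the theory in the $A$-norm is extensive, see e.g.\ \cite{XuZik2017}. The V-cycle can be analyzed by the bound of McCormick \cite{McC1985}, whose relation to other bounds and to two-grid convergence was clarified by Napov and Notay \cite{NapNot2010a,NapNot2010b}, or by subspace correction arguments that need less regularity \cite{BraPas1993,XuZik2002}.

For nonsymmetric $A$ the coarse-grid correction is in general an oblique projection and may amplify the error \cite{ManSou2019}. Compatible transfer operators \cite{SouMan2024} avoid this by making it orthogonal in the inner product of some HPD matrix $B$.

Within this setting Nabben and Rooch \cite{NabRoo2026a,NabRoo2026b} study two error operators. The operator $E_+$ uses the $B$-adjoint of the pre-smoother for post-smoothing. It has the structure known from the HPD case, but its smoothing steps involve $B$. The operator $E$ simply repeats the pre-smoother. For two grids and a $B$-normal smoother they prove \cite[Theorem~3.4]{NabRoo2026b}
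\begin{equation}\label{eq:NR}
  \norm{E}_B=\norm{E_+}_B .
\end{equation}
They also extend McCormick's bound to the V-cycle $E_+$. Their V-cycle bound for $E$ assumes self-adjoint smoothers, in which case $E=E_+$ \cite[Section~4]{NabRoo2026b}.

This leads to the following question. \emph{Does \eqref{eq:NR} hold for the V-cycle, and if not, how far apart can the two norms be?} The estimate $\norm{E}_B\le\norm{E_+}_B^{1/2}$ is immediate. It is less clear whether fast convergence of $E$ says anything about $E_+$.

Several related comparisons are known in the HPD case. Holst and Vandewalle \cite{HolVan1997} explain why symmetrizing a complete iteration may slow it down. Zikatanov \cite{Zik2008} relates Gauss--Seidel and Jacobi smoothing in two-level methods, and Varga \cite{Var1959} compares orderings of relaxation on a single level. Griebel and Oswald \cite{GriOsw1995} compare multiplicative with additive methods, in general with a loss that depends on the number of subspaces. The identity of Xu and Zikatanov \cite{XuZik2002} gives $\norm{E_+}_A$ exactly, as an extremum over all multilevel decompositions. We are not aware of a sharp comparison of two multilevel cycles in terms of their smoothers alone.

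Here we answer the question for compatible hierarchies and strictly contractive smoothers. The relevant quantity is an angle $\theta$ that measures how far the smoothers are from being self-adjoint. For a V-cycle with $L$ coarse levels and normal smoothers we prove
\begin{equation}\label{eq:mainintro}
  \bigl|\norm{E}_B-\norm{E_+}_B\bigr|\le s_L(\theta)\,\bigl(1-\norm{E}_B\bigr).
\end{equation}
Here $s_1=0$, which is \eqref{eq:NR}, and for $L\ge2$
\[
  s_L(\theta)=\sin\theta\cos\varphi,\qquad \tan\varphi\,\tan\tfrac{(L-1)\varphi}{2}=\cos\theta,\qquad 0<\varphi<\tfrac{\pi}{L+1}.
\]
The bound holds for any number of smoothing steps. For one step, the constant is best possible for every $L$, every $\theta$ and both signs of the difference. Without normality, \eqref{eq:mainintro} holds with $\sin\theta$ in place of $s_L(\theta)$, and this constant is needed already for two grids. Thus the worst-case benefit of normality disappears as levels are added. It is the bound on the angle that makes uniform convergence of $E$ and of $E_+$ equivalent. An example shows that normality and uniform two-grid convergence together cannot replace it.

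The bound with $\sin\theta$ rests on a general principle: the effect of replacing the smoothers in a cycle is controlled by the \emph{largest} hyperbolic distance between an old and a new smoother, and not by the sum over the levels. As a statement about products of contractions, this is a form of the classical Schwarz--Pick inequality for operator balls, see e.g.\ \cite{Har1979,BadSuc2015}, and we include an elementary proof. Our contributions are its use for multigrid, the proof that V-cycles attain it, and the refinement \eqref{eq:mainintro}, which needs a separate argument.

Section~\ref{sec:pre} fixes the notation and writes the cycles as products. Section~\ref{sec:comp} compares cycles with different smoothers. In Section~\ref{subsec:conv} we prove \eqref{eq:mainintro}, and in Section~\ref{subsec:sharp} we construct the extremal examples.

\section{Notation and preliminary results}\label{sec:pre}

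We use the notation of \cite{NabRoo2026b}. For an HPD matrix $B$ let $\ip{x}{y}_B=y^HBx$, and let $\norm{\cdot}_B$ denote the corresponding vector and operator norms. The $B$-adjoint of $X$ is $X^+=B^{-1}X^HB$, and $X$ is \emph{$B$-normal} if $XX^+=X^+X$. In this case $X$ has a $B$-orthonormal basis of eigenvectors, on which $X^+$ acts by the conjugate eigenvalues. In particular $\norm{Xx}_B=\norm{X^+x}_B$. We write $\rho(X)$ for the spectral radius, $\calR(X)$ for the range, $\preceq$ for the Loewner order and $e_j$ for the standard unit vectors.

\begin{definition}\label{def:hier}
Let $A_0=A\in\C^{n\times n}$ be nonsingular, $B_0=B$ be HPD, $L\ge1$ and $n=n_0>\dots>n_L\ge1$. A \emph{compatible hierarchy} consists of full rank matrices $P_k,R_k\in\C^{n_k\times n_{k+1}}$, $k=0,\dots,L-1$, with
\[
  \calR(P_k)=\calR(B_k^{-1}A_k^HR_k),\qquad A_{k+1}=R_k^HA_kP_k,\qquad B_{k+1}=P_k^HB_kP_k .
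\]
A \emph{family of smoothers} consists of matrices $S_k=I-M_k^{-1}A_k$, $k=0,\dots,L-1$, that satisfy the smoothing assumption $\norm{S_k}_{B_k}<1$.
\end{definition}

These assumptions are in force throughout the paper. On level $k$, adjoints refer to $B_k$. Compatibility means that $R_k^HA_k$ and $P_k^HB_k$ differ by a nonsingular left factor. Hence $A_{k+1}$ is nonsingular and
\[
  A_{k+1}^{-1}R_k^HA_k=B_{k+1}^{-1}P_k^HB_k=:P_k^+ .
\]
The two V-cycles with $\nu\ge1$ smoothing steps are given by $E_L=E_{L,+}=0$ and
\begin{align*}
  E_k&=S_k^\nu\bigl(I-P_k(I-E_{k+1})P_k^+\bigr)S_k^\nu,\\
  E_{k,+}&=(S_k^+)^\nu\bigl(I-P_k(I-E_{k+1,+})P_k^+\bigr)S_k^\nu .
\end{align*}
We write $E=E_0$ and $E_+=E_{0,+}$. The two-grid case is $L=1$.

It is convenient to move all operators to the finest level. Let $J_0=I$, $J_k=P_0\cdots P_{k-1}$ and $J_k^+=B_k^{-1}J_k^HB$. Then $J_k$ is an isometry from the $B_k$-norm to the $B$-norm and $J_k^+J_k=I$. For $X\in\C^{n_k\times n_k}$ we set
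\[
  \Phi_k(X)=J_kXJ_k^++(I-J_kJ_k^+).
\]
This matrix acts as $X$ on $\calR(J_k)$ and as the identity on the $B$-orthogonal complement. Therefore $\Phi_k$ preserves products, adjoints and normality.

\begin{lemma}\label{lem:product}
Let $T_k=\Phi_k(S_k^\nu)$, $Q=\Phi_L(0)$ and
\[
  F=QT_{L-1}\cdots T_1T_0,\qquad G=T_0T_1\cdots T_{L-1}Q .
\]
Then $E=GF$ and $E_+=F^+F$. All four matrices have $B$-norm less than one.
\end{lemma}
\begin{proof}
We have $\Phi_k(I-P_k(I-X)P_k^+)=\Phi_{k+1}(X)$. Hence
\[
  \Phi_k(E_k)=T_k\Phi_{k+1}(E_{k+1})T_k,\qquad \Phi_k(E_{k,+})=T_k^+\Phi_{k+1}(E_{k+1,+})T_k .
\]
The factorizations follow from $Q=Q^2=Q^+$. All factors have norm at most one, and $\norm{T_0}_B<1$.
\end{proof}

\begin{definition}\label{def:cycle}
A \emph{cycle} is a finite product of the matrices $Q$, $\Phi_k(S_k)$ and $\Phi_k(S_k^+)$, in any order and with any repetitions. If $(S_k')$ is a second family of smoothers, the \emph{corresponding cycle} is obtained by replacing each $S_k$ with $S_k'$. We mark it with a prime.
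\end{definition}

By the argument of Lemma~\ref{lem:product}, this covers the error operators of V-, W- and F-cycles with any numbers of smoothing steps, as well as their powers.

\section{Comparison results for multigrid cycles}\label{sec:comp}

We compare two matrices by letting them act together on pairs of vectors.

\begin{definition}
For $\delta\in[0,\pi/2)$ let
\[
  q_\delta(x,y)=\norm{x}_B^2+\norm{y}_B^2-2\cos\delta\,\re\ip{x}{y}_B .
\]
We write $X\sim_\delta Y$ if $q_\delta(Xx,Yy)\le q_\delta(x,y)$ for all $x,y$. On level $k$ we use $B_k$ in place of $B$.
\end{definition}

The relation is symmetric, and the choice $y=0$ shows that it implies $\norm{X}_B\le1$. Its main feature is that $\delta$ does not grow under products.

\begin{lemma}\label{lem:rules}
The following statements hold.
\begin{enumerate}[(1)]
\item If $\norm{X}_B\le1$, then $X\sim_\delta X$.
\item If $X_1\sim_\delta Y_1$ and $X_2\sim_\delta Y_2$, then $X_1X_2\sim_\delta Y_1Y_2$.
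\item The relation is preserved under orthogonal direct sums. In particular, $X\sim_\delta Y$ on level $k$ implies $\Phi_k(X)\sim_\delta\Phi_k(Y)$.
\item If $X\sim_\delta Y$, then $X^+\sim_\delta Y^+$.
\item If $X\sim_\delta Y$ and $\norm{x}_B=1$, then $a=\norm{Xx}_B$ and $b=\norm{Yx}_B$ satisfy
\begin{equation}\label{eq:pick}
  |a-b|\le\sin\delta\,(1-ab).
\end{equation}
The same holds for $a=\norm{X}_B$ and $b=\norm{Y}_B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c=\cos\delta$. Statement (1) follows from
\[
  q_\delta(x,y)=(1-c)(\norm{x}_B^2+\norm{y}_B^2)+c\norm{x-y}_B^2 .
\]
Statement (2) is immediate, and (3) holds because $q_\delta$ is additive over orthogonal decompositions.

For $\delta=0$ the choice $x=y$ gives $X=Y$, so (4) follows from (1). For $\delta>0$ let $\Gamma=\left[\begin{smallmatrix}I&-cI\\-cI&I\end{smallmatrix}\right]$. Then $X\sim_\delta Y$ means $\norm{\Gamma^{1/2}(X\oplus Y)\Gamma^{-1/2}}_{B\oplus B}\le1$. Taking the adjoint, we see that $X^+\oplus Y^+$ does not increase the quadratic form of $\Gamma^{-1}$. This form is $q_\delta(x,-y)/\sin^2\delta$, which proves (4).

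For (5) we insert the pair $(ux,vx)$ with $u,v>0$ and use the Cauchy--Schwarz inequality. This gives
\[
  2c\,uv\,(1-ab)\le u^2(1-a^2)+v^2(1-b^2).
\]
Optimizing over $u/v$ yields $c^2(1-ab)^2\le(1-a^2)(1-b^2)=(1-ab)^2-(a-b)^2$, which is \eqref{eq:pick}. Inequality \eqref{eq:pick} is equivalent to $b\le\psi_\delta(a)$ and $a\le\psi_\delta(b)$, where
\begin{equation}\label{eq:psi}
  \psi_\delta(t)=\frac{t+\sin\delta}{1+t\sin\delta}.
\end{equation}
Since $\psi_\delta$ is increasing on $[0,1]$, we can take the maximum over $x$.
\end{proof}

For two smoothers the smallest admissible $\delta$ can be computed. With $S=I-M^{-1}A$ we associate
\[
  N=B(I-S)^{-1}=BA^{-1}M,\qquad C=N+N^H-B,
\]
and we define $N'$, $C'$ from $S'$ in the same way. For $B=A$ HPD these are the familiar matrices $M$ and $M+M^H-A$. Let $x=B^{-1}Nu$ and $y=B^{-1}N'v$. Then $Sx=x-u$ and $S'y=y-v$, so that
\begin{equation}\label{eq:defect}
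  \ip{x}{y}_B-\ip{Sx}{S'y}_B=v^H(N+N'^H-B)u,\qquad \norm{x}_B^2-\norm{Sx}_B^2=u^HCu .
\end{equation}
In particular, $\norm{S}_B<1$ if and only if $C$ is HPD.

\begin{proposition}\label{prop:distance}
Let $\norm{S}_B<1$, $\norm{S'}_B<1$ and $\Omega=C'^{-1/2}(N+N'^H-B)C^{-1/2}$. Then $\norm{\Omega}_2\ge1$, and $S\sim_\delta S'$ holds if and only if
\[
  \delta\ge\delta(S,S'):=\arccos\bigl(1/\norm{\Omega}_2\bigr).
\]
Moreover:
\begin{enumerate}[(1)]
\item If $N-N'$ is skew-Hermitian, then $\tan\delta(S,S')=\norm{C^{-1/2}(N-N')C^{-1/2}}_2$.
\item If $N-N'$ is Hermitian, then $\sin\delta(S,S')=(\mu-1)/(\mu+1)$, where $\mu\ge1$ is the smallest number with $\mu^{-1}C\preceq C'\preceq\mu C$.
\end{enumerate}
\end{proposition}
\begin{proof}
With $\hat u=C^{1/2}u$ and $\hat v=C'^{1/2}v$, equation \eqref{eq:defect} gives
\[
  q_\delta(x,y)-q_\delta(Sx,S'y)=\norm{\hat u}_2^2+\norm{\hat v}_2^2-2\cos\delta\,\re(\hat v^H\Omega\hat u).
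\]
This is nonnegative for all $\hat u,\hat v$ if and only if $\cos\delta\,\norm{\Omega}_2\le1$. For $\delta=0$ and $x=y\ne0$ the left-hand side is nonpositive, so $\norm{\Omega}_2\ge1$.

Note that $N+N'^H-B=C'+(N-N')$. In case (1) we have $C'=C$ and $\Omega=I+K$ with the skew-Hermitian matrix $K=C^{-1/2}(N-N')C^{-1/2}$. Hence $\norm{\Omega}_2^2=1+\norm{K}_2^2$. In case (2) we have $N-N'=(C-C')/2$ and $\Omega=(Y+Y^{-H})/2$ with $Y=C'^{-1/2}C^{1/2}$. The singular value decomposition of $Y$ gives $\norm{\Omega}_2=(\mu^{1/2}+\mu^{-1/2})/2$.
\end{proof}

For scalars, $\sin\delta(z,z')=|z-z'|/|1-\bar zz'|$ is the pseudo-hyperbolic distance in the unit disk. The next result is thus a Schwarz--Pick inequality for multigrid cycles.

\begin{theorem}\label{thm:comp}
Let $(S_k)$ and $(S_k')$ be two families of smoothers on the same compatible hierarchy, with $\delta(S_k,S_k')\le\delta<\pi/2$ for all $k$. Let $\mu=(1+\sin\delta)/(1-\sin\delta)$. Then any two corresponding cycles $X$ and $X'$ satisfy
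\begin{gather}
  \bigl|\norm{X}_B-\norm{X'}_B\bigr|\le\sin\delta\,\bigl(1-\norm{X}_B\norm{X'}_B\bigr),\label{eq:comp1}\\
  \mu^{-1}(1-\norm{X}_B)\le1-\norm{X'}_B\le\mu\,(1-\norm{X}_B).\label{eq:comp2}
\end{gather}
For the V-cycles with adjoint post-smoothing it also holds that
\begin{equation}\label{eq:comp3}
  \mu^{-1}B(I-E_+)\preceq B(I-E_+')\preceq\mu\,B(I-E_+).
\end{equation}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:distance} and Lemma~\ref{lem:rules}\,(1)--(4) give $X\sim_\delta X'$, and (5) gives \eqref{eq:comp1}. For $a,b\in[0,1]$ we have
\[
  1-ab\le2-a-b,\qquad (a+b)(1-ab)=a(1-b^2)+b(1-a^2)\le2-a^2-b^2 .
\]
So \eqref{eq:pick} implies $|a^j-b^j|\le\sin\delta\,(2-a^j-b^j)$ for $j=1,2$, that is,
\[
  \mu^{-1}(1-a^j)\le1-b^j\le\mu\,(1-a^j).
\]
The case $j=1$ is \eqref{eq:comp2}. The case $j=2$ with $a=\norm{Fx}_B$, $b=\norm{F'x}_B$ and $\norm{x}_B=1$ is \eqref{eq:comp3}.
\end{proof}

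The constants do not depend on the number of levels, the transfer operators or the number of smoothing steps. We record two consequences for the classical setting.

\begin{corollary}\label{cor:HPD}
Let $B=A$ be HPD and $R_k=P_k$ for all $k$.
\begin{enumerate}[(1)]
\item Let $\mu\ge1$, and let $M_k$ and $M_k'$ be Hermitian with
\[
  0\prec\mu^{-1}(2M_k-A_k)\preceq2M_k'-A_k\preceq\mu\,(2M_k-A_k)\quad\text{for all }k .
\]
Then \eqref{eq:comp2} and \eqref{eq:comp3} hold with the same $\mu$.
\item Let $S_k$ and $S_k'$ be Gauss--Seidel sweeps for two arbitrary orderings of the unknowns on level $k$. Let $\omega=\max_{k<L}\rho(|I-D_k^{-1}A_k|)$, where $D_k$ is the diagonal of $A_k$ and the modulus is taken entrywise. Then Theorem~\ref{thm:comp} applies with $\tan\delta=\omega$. If each $A_k$ is an M-matrix or diagonally dominant, then \eqref{eq:comp2} and \eqref{eq:comp3} hold with $\mu=3+2\sqrt2$.
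\end{enumerate}
\end{corollary}
\begin{proof}
Here $N_k=M_k$, so (1) follows from Proposition~\ref{prop:distance}\,(2). In (2) we have $C_k=C_k'=D_k$, and hence $M_k-M_k'$ is skew-Hermitian. Entrywise, $|M_k-M_k'|\le|A_k-D_k|$. Proposition~\ref{prop:distance}\,(1) gives
\[
  \tan\delta(S_k,S_k')\le\norm{D_k^{-1/2}|A_k-D_k|D_k^{-1/2}}_2\le\omega .
\]
For M-matrices and diagonally dominant matrices we have $\omega\le1$, so we may take $\delta=\pi/4$.
\end{proof}

\section{Convergence bounds for the two V-cycle operators}\label{sec:V}

We return to $E$ and $E_+$. The natural parameter is the distance between a smoother and its adjoint.

\begin{definition}
The \emph{angle} of a matrix $S$ with $\norm{S}_B<1$ is $\theta(S)=\delta(S,S^+)$.
\end{definition}

The matrix $N'$ that belongs to $S^+$ is $N^H$. In the notation of \eqref{eq:defect} we have $u^HNu=\ip{x}{x-Sx}_B$. Hence Proposition~\ref{prop:distance}\,(1) yields
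\begin{equation}\label{eq:angle}
  \tan\theta(S)=\norm{C^{-1/2}(N-N^H)C^{-1/2}}_2=\max_{x\ne0}\frac{2\,|\im\ip{Sx}{x}_B|}{\norm{x}_B^2-\norm{Sx}_B^2}.
\end{equation}
So $\theta(S)$ is the half-angle of the smallest sector around the positive real axis that contains the field of values of $2N-B$. It vanishes exactly when $S=S^+$. The condition $\theta(S)\le\theta$ describes the strict contractions in Arlinskii's class $C(\theta)$, see \cite{ArlZag2008}. By \eqref{eq:angle}, a $B$-normal $S$ satisfies $\theta(S)\le\theta$ if and only if its eigenvalues lie in the lens
\[
  \Lambda_\theta=\{z\in\C:\ 2|\im z|\le(1-|z|^2)\tan\theta\},\qquad 0<\theta<\pi/2 .
\]
The lens is the intersection of two disks. It has its corners at $\pm1$, and its boundary passes through $\pm i\tau$, where
\[
  \tau=\tan(\theta/2)=\frac{\sin\theta}{1+\cos\theta}.
\]

\begin{definition}\label{def:sL}
Let $0<\theta<\pi/2$. We set $s_1(\theta)=0$. For $L\ge2$ we set $s_L(\theta)=\sin\theta\cos\varphi_L$, where $\varphi_L\in(0,\pi/(L+1))$ solves
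\begin{equation}\label{eq:phi}
  \tan\varphi_L\,\tan\frac{(L-1)\varphi_L}{2}=\cos\theta .
\end{equation}
\end{definition}

The left-hand side of \eqref{eq:phi} increases from $0$ to $1$ on this interval. Hence $\varphi_L$ is unique and decreases with $L$. We obtain
\[
  s_2=\tan(\theta/2),\qquad s_3=\sqrt2\sin(\theta/2),\qquad \sin\theta\cos\tfrac{\pi}{L+1}\le s_L<s_{L+1}<\sin\theta .
\]

\subsection{Convergence results}\label{subsec:conv}

We need two auxiliary results. The first reduces the comparison of $E$ and $E_+$ to that of $G$ and $F^+$.

\begin{lemma}\label{lem:reduce}
Let $\psi:[0,1]\to[0,1]$ be increasing. Assume that $\norm{Gy}_B\le\psi(\norm{F^+y}_B)$ and $\norm{F^+y}_B\le\psi(\norm{Gy}_B)$ whenever $\norm{y}_B=1$. Then there are $a,b\in[0,1]$ with
\[
  \norm{E_+}_B=a^2,\qquad\norm{E}_B=ab,\qquad b\le\psi(a),\qquad a\le\psi(b).
\]
\end{lemma}
\begin{proof}
Let $a=\norm{F}_B$. If $a=0$, take $b=0$. Otherwise let $b=\norm{E}_B/a$, so that $b\le\norm{G}_B\le\psi(a)$. Choose unit vectors $x,y$ with $Fx=ay$. Then $\norm{F^+y}_B=a$ and $\norm{Gy}_B=\norm{Ex}_B/a\le b$. Hence $a\le\psi(\norm{Gy}_B)\le\psi(b)$.
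\end{proof}

The second result is the main step. In Section~\ref{sec:comp} one quadratic form served for all factors of a product. For normal factors we do better by changing the form from one factor to the next.

\begin{lemma}\label{lem:key}
Let $L\ge2$, $m=L-1$ and $s=s_L(\theta)$. If $X_1,\dots,X_m$ are $B$-normal with eigenvalues in $\Lambda_\theta$, then
\[
  \norm{(1+s)X_m\cdots X_1-(1-s)X_m^+\cdots X_1^+}_B\le2s .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the weights.} Let $\varphi=\varphi_L$, $\kappa=\cos\theta$ and $t=\tan\varphi$. Then $1-s^2=(t^2+\kappa^2)\cos^2\varphi$. For $j=1,\dots,m$ we define
\begin{gather*}
  \xi_j=t\cot(j\varphi),\qquad c_j=2\kappa(\kappa+\xi_j)\cos^2\varphi,\\
  \gamma_j=c_j-(1-s^2)=(\kappa^2+2\kappa\xi_j-t^2)\cos^2\varphi .
\end{gather*}
We have $\xi_1=1$, and $\xi_j$ decreases because $m\varphi<\pi$. By \eqref{eq:phi} it holds that $\tan(m\varphi/2)=\kappa/t$, which gives $\xi_m=(t^2-\kappa^2)/(2\kappa)$. Therefore
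\begin{equation}\label{eq:gammamono}
  \gamma_1\ge\dots\ge\gamma_m=0 .
\end{equation}
The addition formula for the cotangent gives $\xi_j-\xi_{j+1}=t^2+\xi_j\xi_{j+1}$ for $j<m$. Equivalently,
\[
  (\kappa^2+2\kappa\xi_{j+1}-t^2)+(\kappa+1)(\xi_j-\xi_{j+1})=(\kappa+\xi_j)(\kappa+\xi_{j+1}).
\]
Multiplying by $4\kappa^2\cos^4\varphi$, we obtain
\begin{equation}\label{eq:recursion}
  4\kappa^2\cos^2\varphi\;\gamma_{j+1}+c_1(\gamma_j-\gamma_{j+1})=c_jc_{j+1}.
\end{equation}

\emph{Step 2: two estimates on the lens.} Let $z\in\Lambda_\theta$, $r=|z|^2$ and $h=|\im z|$. Then $1-h^2\ge1-r\ge2h\cot\theta$, which implies $h\le\tau$ and hence $1-r\ge2h^2\cot\theta/\tau$. With $s=\sin\theta\cos\varphi$ we get
\begin{equation}\label{eq:lens}
  s^2(1-r)^2\ge4\kappa^2\cos^2\varphi\;h^2,\qquad s^2(1-r)\ge c_1h^2 .
\end{equation}

\emph{Step 3: the quadratic forms.} Let
\[
  W_j(x,y)=\norm{(1+s)x-(1-s)y}_B^2+\gamma_j\norm{x-y}_B^2 .
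\]
We claim that every $B$-normal $X$ with eigenvalues in $\Lambda_\theta$ satisfies
\begin{equation}\label{eq:claim}
  W_1(Xx,X^+x)\le4s^2\norm{x}_B^2,\qquad W_{j+1}(Xx,X^+y)\le W_j(x,y)\quad(j<m).
\end{equation}
After expanding $x$ and $y$ in a $B$-orthonormal eigenbasis, it suffices to treat scalars $x,y$ and $X=z\in\Lambda_\theta$. By \eqref{eq:lens},
\[
  W_1(z,\bar z)=4s^2(r-h^2)+4(1+\gamma_1)h^2=4(s^2r+c_1h^2)\le4s^2 .
\]
For the second inequality let
\[
  g=\gamma_j-r\gamma_{j+1}=(1-r)\gamma_{j+1}+(\gamma_j-\gamma_{j+1})\ge0 .
\]
The Hermitian form $W_j(x,y)-W_{j+1}(zx,\bar zy)$ on $\C^2$ has the nonnegative diagonal entries $(1\pm s)^2(1-r)+g$. The squared modulus of its off-diagonal entry is
\begin{align*}
  |c_j-c_{j+1}z^2|^2&=(c_j-rc_{j+1})^2+4c_jc_{j+1}h^2\\
  &=\bigl((1-s^2)(1-r)+g\bigr)^2+4c_jc_{j+1}h^2 .
\end{align*}
So its determinant equals
\[
  4s^2(1-r)g-4c_jc_{j+1}h^2
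  =4\Bigl(s^2(1-r)^2\gamma_{j+1}+s^2(1-r)(\gamma_j-\gamma_{j+1})-c_jc_{j+1}h^2\Bigr).
\]
This is nonnegative by \eqref{eq:gammamono}, \eqref{eq:lens} and \eqref{eq:recursion}, which proves \eqref{eq:claim}.

Applying \eqref{eq:claim} to $X_1,\dots,X_m$ in turn gives
\[
  W_m(X_m\cdots X_1x,\;X_m^+\cdots X_1^+x)\le4s^2\norm{x}_B^2 .
\]
Since $\gamma_m=0$, this is the assertion.
\end{proof}

We can now state the multilevel counterpart of \eqref{eq:NR}.

\begin{theorem}\label{thm:main}
Consider a compatible hierarchy with $L$ coarse levels and $\nu\ge1$ smoothing steps. Let $0<\theta<\pi/2$, and let $(S_k)$ be a family of smoothers with $\theta(S_k)\le\theta$ for all $k$.
\begin{enumerate}[(1)]
\item It holds that $\bigl|\norm{E}_B-\norm{E_+}_B\bigr|\le\sin\theta\,(1-\norm{E}_B)$.
\item If each $S_k$ is $B_k$-normal, then $\bigl|\norm{E}_B-\norm{E_+}_B\bigr|\le s_L(\theta)\,(1-\norm{E}_B)$.
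\item For every $j\ge1$ it holds that $\bigl|\norm{E^j}_B-\norm{E_+}_B^j\bigr|\le\sin\theta\,\bigl(1-\norm{E^j}_B\norm{E_+}_B^j\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rules} we have $S_k^\nu\sim_\theta(S_k^\nu)^+$, hence $G\sim_\theta F^+$ and $E^j\sim_\theta E_+^j$. Since $E_+$ is self-adjoint, Lemma~\ref{lem:rules}\,(5) proves (3). It also shows that Lemma~\ref{lem:reduce} applies with the function $\psi_\theta$ from \eqref{eq:psi}. Thus
\begin{equation}\label{eq:region}
  \norm{E_+}_B=a^2,\qquad\norm{E}_B=ab,\qquad|a-b|\le\sin\theta\,(1-ab)
\end{equation}
for some $a,b\in[0,1]$. In particular, with $s=\sin\theta$,
\begin{equation}\label{eq:ab}
  |a-b|\le s\,(2-a-b).
\end{equation}
We multiply by $a$ and use $2a-a^2\le1$. This gives $|a^2-ab|\le s\,(1-ab)$, which is (1).

For (2) it suffices to obtain \eqref{eq:ab} with $s=s_L(\theta)$. Since $\theta(S_k^\nu)\le\theta$ and $1\in\Lambda_\theta$, each $T_k$ is $B$-normal with eigenvalues in $\Lambda_\theta$. Let $\norm{y}_B=1$. By the normality of $T_0$,
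\[
  \norm{Gy}_B=\norm{T_0\,T_1\cdots T_{L-1}Qy}_B,\qquad
  \norm{F^+y}_B=\norm{T_0\,T_1^+\cdots T_{L-1}^+Qy}_B .
\]
For $L=1$ these numbers agree. For $L\ge2$ we apply Lemma~\ref{lem:key} with $X_j=T_{L-j}$ and with $X_j=T_{L-j}^+$. In all cases we obtain
\[
  (1+s)\norm{Gy}_B-(1-s)\norm{F^+y}_B\le2s,\qquad(1+s)\norm{F^+y}_B-(1-s)\norm{Gy}_B\le2s .
\]
Lemma~\ref{lem:reduce} with $\psi(t)=(2s+(1-s)t)/(1+s)$ now gives \eqref{eq:ab}.
\end{proof}

\begin{remark}
Part (1) can be written as
\[
  1-\sin\theta\le\frac{1-\norm{E_+}_B}{1-\norm{E}_B}\le1+\sin\theta .
\]
So in a family of problems with a common bound $\theta<\pi/2$, the norms $\norm{E}_B$ stay away from one if and only if the norms $\norm{E_+}_B$ do. Part (3) extends this to several iterations, which matters because $E$ need not be normal. For instance, $\norm{E^j}_B\le\frac12$ implies $\norm{E_+}_B^j\le(1+2\sin\theta)/(2+\sin\theta)$, whatever the value of $j$.
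\end{remark}

\begin{remark}
Both operators can also be compared with a classical method. Let $N_k'=(N_k+N_k^H)/2$ and $S_k'=I-N_k'^{-1}B_k$. Then $C_k'=C_k$, and Proposition~\ref{prop:distance}\,(1) gives $\tan\delta(S_k,S_k')=\frac12\tan\theta(S_k)$. The cycle $E'=E_+'$ is the usual Galerkin V-cycle for the HPD matrix $B$ with the Hermitian smoother matrices $N_k'$. Under a common bound $\theta<\pi/2$, Theorem~\ref{thm:comp} shows that uniform convergence of this V-cycle is necessary and sufficient for that of $E$ and $E_+$. Any HPD theory can be used to verify it, and McCormick's condition is not required.
\end{remark}

\subsection{Sharpness results}\label{subsec:sharp}

In this subsection $A=B=I$, $\nu=1$, and $R_k=P_k$ has orthonormal columns. Then $A_k=B_k=I$, the hierarchy is compatible, and every $S_k$ with $\norm{S_k}_2<1$ is a smoother, with $M_k^{-1}=I-S_k$. We first realize certain matrix products as V-cycles.

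\begin{lemma}\label{lem:realize}
Let $d,L\ge2$, let $U_1,\dots,U_L\in\C^{d\times d}$ be unitary and set
\[
  p(Z)=e_1^HU_LZU_{L-1}Z\cdots ZU_1e_1,\qquad Z\in\C^{d\times d}.
\]
There is a compatible hierarchy with $L$ coarse levels such that, for all $\eta\in(0,1)$ and $\norm{Z}_2<1$, the smoothers $S_0=\eta e_1e_1^H$ and $S_k=Z\oplus0$, $1\le k<L$, give
\[
  \norm{F}_2=\eta|p(Z)|,\qquad\norm{E_+}_2=\eta^2|p(Z)|^2,\qquad\norm{E}_2=\eta^2|p(Z)\,p(Z^H)| .
\]
\end{lemma}
\begin{proof}
Let $n_k=d+L-1-k$. For $k\le L-2$ let $P_k$ be $U_{k+1}^H\oplus I_{n_k-d}$ without its last column, and let $P_{L-1}$ be $U_L^H$ without its first column. Set $V_k=U_k\cdots U_1$ and $y=V_L^He_1$. The matrices $T_k$, $k\ge1$, and $Q$ are block diagonal, with leading $d\times d$ blocks $V_k^HZV_k$ and $yy^H$. Since $V_{k+1}V_k^H=U_{k+1}$, we get
\[
  F=\eta\,p(Z)\,ye_1^H\oplus0,\qquad G^H=\eta\,p(Z^H)\,ye_1^H\oplus0 .
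\]
The claim follows from Lemma~\ref{lem:product}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $0<\theta<\pi/2$, $L\ge1$ and $\nu=1$. Over all compatible hierarchies with $L$ coarse levels and all families of normal smoothers of angle at most $\theta$, the quotient
\[
  \frac{\norm{E}_B-\norm{E_+}_B}{1-\norm{E}_B}
\]
has supremum $s_L(\theta)$ and infimum $-s_L(\theta)$. If normality is dropped, then already for $L=1$ the supremum is $\sin\theta$ and the infimum is $-\sin\theta$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} only examples are needed, and in the normal case we may assume $L\ge2$. Let $s=s_L(\theta)$, $\varphi=\varphi_L$ and $Z_*=\diag(1,i\tau)$. For $w\in\mathbb R^L$ and $\varepsilon>0$ let
\[
  U_j=O_j\diag(1,-i),\qquad O_j=\begin{bmatrix}\cos\varepsilon w_j&-\sin\varepsilon w_j\\ \sin\varepsilon w_j&\cos\varepsilon w_j\end{bmatrix}.
\]
Then $p(Z_*)=f(\tau)$ and $p(Z_*^H)=f(-\tau)$, where
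\[
  f(\lambda)=e_1^TO_L\diag(1,\lambda)O_{L-1}\cdots\diag(1,\lambda)O_1e_1 .
\]
We expand this product. The term that stays in the first coordinate is $\prod_j\cos\varepsilon w_j$. A term that leaves it at $O_j$ and returns at $O_l$ contributes $-\varepsilon^2w_jw_l\lambda^{l-j}+O(\varepsilon^4)$. All other terms are $O(\varepsilon^4)$. Hence
\begin{equation}\label{eq:expansion}
  f(\lambda)=1-\tfrac{\varepsilon^2}{2}\,w^TK(\lambda)w+O(\varepsilon^4),\qquad K(\lambda)=\bigl[\lambda^{|j-l|}\bigr]_{j,l=1}^L .
\end{equation}
This is the matrix of Kac, Murdock and Szeg\H{o} \cite{KMS1953}. Direct multiplication confirms its known inverse,
\[
  (1-\tau^2)K(\pm\tau)^{-1}=\Delta\mp\tau Y,\qquad\Delta=\diag(1,1+\tau^2,\dots,1+\tau^2,1),
\]
where $Y$ has ones on the first sub- and superdiagonal and zeros elsewhere.

Let $v_j=\cos\bigl((j-\frac{L+1}{2})\varphi\bigr)$. We claim that $\tau Yv=s\Delta v$. In the interior rows this is the identity $2\tau\cos\varphi=s(1+\tau^2)$. In the last row, \eqref{eq:phi} gives $v_{L-1}=v_L(1+\cos\theta)\cos\varphi$, and so $\tau v_{L-1}=sv_L$. The first row follows by symmetry. For $w=\Delta v$ we therefore obtain
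\[
  K(\pm\tau)w=\frac{1-\tau^2}{1\mp s}\,v,\qquad
  k_\pm:=w^TK(\pm\tau)w=\frac{1-\tau^2}{1\mp s}\,v^T\Delta v>0 .
\]
Now we use Lemma~\ref{lem:realize} with $Z=\eta Z_*$. All smoothers are normal, with eigenvalues in $\{0,\eta,i\eta\tau\}\subset\Lambda_\theta$. We let first $\eta\to1$ and then $\varepsilon\to0$. By \eqref{eq:expansion} the quotient tends to
\[
  \lim_{\varepsilon\to0}\frac{f(\tau)f(-\tau)-f(\tau)^2}{1-f(\tau)f(-\tau)}=\frac{k_+-k_-}{k_++k_-}=s .
\]
With $Z=\eta Z_*^H$ it tends to $-s$.

Finally, let $L=1$, $n=2$, $P_0=e_2$ and $S_0=\left[\begin{smallmatrix}0&a\\b&0\end{smallmatrix}\right]$ with $a,b\in[0,1)$. Then $\norm{E_+}_2=a^2$ and $\norm{E}_2=ab$. By \eqref{eq:angle},
\[
  \tan\theta(S_0)=\max_{x\ne0}\frac{2|a-b|\,|x_1x_2|}{(1-b^2)|x_1|^2+(1-a^2)|x_2|^2}=\frac{|a-b|}{\sqrt{(1-a^2)(1-b^2)}},
\]
that is, $\sin\theta(S_0)=|a-b|/(1-ab)$. For $a>\sin\theta$ and $b=(a\pm\sin\theta)/(1\pm a\sin\theta)$, the angle is $\theta$ and the quotient is $\pm a\sin\theta$. It remains to let $a\to1$.
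\end{proof}

Next we show that Theorem~\ref{thm:comp} is optimal for every prescribed pair of smoother blocks. The proof uses the ``lurking isometry'' argument from Pick interpolation \cite{AglMcC2002} and the reusable ``catalyst'' vector of Belovs and Yolcu \cite{BelYol2023}, who introduced it for quantum query algorithms.

\begin{theorem}\label{thm:converse}
Let $\ell\ge2$ and $S,S'\in\C^{\ell\times\ell}$ with $\norm{S}_2,\norm{S'}_2<1$. Let $\varepsilon>0$, and let $a,b\in[0,1)$ satisfy $|a-b|\le\sin\delta(S,S')\,(1-ab)$. Then there are $r\in\mathbb N$, $\eta\in(0,1)$ and a compatible hierarchy with $L=r+1$ such that the smoothers
\[
  S_0=S_0'=\eta e_1e_1^H,\qquad S_k=\eta I_r\oplus S\oplus0,\qquad S_k'=\eta I_r\oplus S'\oplus0\qquad(k\ge1)
\]
satisfy $\delta(S_k,S_k')\le\delta(S,S')$ and, for $\nu=1$,
\[
  \bigl|\norm{F}_2-a\bigr|<\varepsilon,\qquad\bigl|\norm{F'}_2-b\bigr|<\varepsilon .
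\]
\end{theorem}
\begin{proof}
The bound on $\delta(S_k,S_k')$ follows from Lemma~\ref{lem:rules}\,(1) and (3). With $\Omega$ from Proposition~\ref{prop:distance}, the assumption on $a$ and $b$ reads
\[
  \frac{1-ab}{\sqrt{(1-a^2)(1-b^2)}}\le\norm{\Omega}_2 .
\]
Since $\ell\ge2$, the number $\hat v^H\Omega\hat u$ takes every value in $[0,\norm{\Omega}_2]$ on unit vectors $\hat u,\hat v$. After scaling, \eqref{eq:defect} thus provides $x,x'\in\C^\ell$ with
\begin{gather*}
  \norm{x}_2^2-\norm{Sx}_2^2=1-a^2,\qquad\norm{x'}_2^2-\norm{S'x'}_2^2=1-b^2,\\
  \ip{x}{x'}-\ip{Sx}{S'x'}=1-ab .
\end{gather*}
These equations say that the vectors $(1,Sx)$, $(1,S'x')$ in $\C\oplus\C^\ell$ have the same Gram matrix as $(a,x)$, $(b,x')$. So there is a unitary $U$ with
\[
  U(1,Sx)=(a,x),\qquad U(1,S'x')=(b,x').
\]
On $\C^r\oplus\C^\ell$ let $U^{(j)}$ act as $U$ on coordinate $j$ together with the last $\ell$ coordinates, and as the identity on the others. Let $\Psi(Z)=U^{(r)}Z\cdots U^{(1)}Z$, and let $\mathbf 1\in\C^r$ be the vector of ones. Then
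\[
  \Psi(I_r\oplus S)(\mathbf 1,x)=(a\mathbf 1,x),\qquad\Psi(I_r\oplus S')(\mathbf 1,x')=(b\mathbf 1,x').
\]
Both matrices are contractions. Hence the unit vector $w=(\mathbf 1,0)/\sqrt r$ satisfies
\[
  |w^H\Psi(I_r\oplus S)w-a|\le\frac{\norm{x}_2}{\sqrt r},\qquad|w^H\Psi(I_r\oplus S')w-b|\le\frac{\norm{x'}_2}{\sqrt r}.
\]
Choose a unitary $U_1$ with $U_1e_1=w$, and let $U_{j+1}=U^{(j)}$ for $1\le j<r$ and $U_{r+1}=U_1^HU^{(r)}$. Then $w^H\Psi(Z)w$ is the function $p(Z)$ of Lemma~\ref{lem:realize}. The claim follows by taking first $r$ large and then $\eta$ close to one.
\end{proof}

For $\delta=\delta(S,S')$, $b=\psi_\delta(a)$ and $a\to1$ we have $(1-a^2)/(1-b^2)\to\mu$. So the constant $\mu$ in \eqref{eq:comp2} and \eqref{eq:comp3} cannot be lowered, even for V-cycles. Taking $S$ and $S'$ Hermitian shows the same for Corollary~\ref{cor:HPD}\,(1). We also obtain all limiting values of the two norms.

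\begin{corollary}\label{cor:region}
Let $0<\theta<\pi/2$ and $\nu=1$. Consider all compatible hierarchies, with any number of levels, and all families of smoothers of angle at most $\theta$. The closure of the set of pairs $(\norm{E_+}_B,\norm{E}_B)$ is
\[
  \bigl\{(a^2,ab):\ a,b\in[0,1],\ |a-b|\le\sin\theta\,(1-ab)\bigr\}.
\]
The closure is the same if only normal smoothers are admitted.
\end{corollary}
\begin{proof}
The displayed set is compact, and by \eqref{eq:region} it contains all pairs. For the converse, apply Theorem~\ref{thm:converse} with $S=\diag(i\tau,0)$ and $S'=S^H$, so that $\delta(S,S')=\theta$. The smoothers are normal, and $\norm{E}_2=\norm{F}_2\norm{F'}_2$ by Lemma~\ref{lem:realize}. This gives all points with $a,b<1$. The only remaining point is $(1,1)$, which is a limit of these.
\end{proof}

Finally, we show that the bound on the angle cannot be replaced by normality together with uniform two-grid convergence.

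\begin{example}\label{ex:fail}
Let $\beta,\eta\in(0,1)$ and $n_k=L+3-k$. With $f_1=(e_1+e_2)/\sqrt2$ and $f_2=(e_2-e_1)/\sqrt2$ we set, on every level $k<L$,
\begin{gather*}
  S_k=\eta\,(f_1e_1^H+f_2e_2^H),\\
  P_ke_1=\sqrt{1-\beta^2}\,f_1+\beta e_3,\qquad P_ke_2=e_4,\qquad P_ke_3=f_2,\qquad P_ke_j=e_{j+1}\quad(j\ge4).
\end{gather*}
The smoother is a damped rotation by $\pi/4$ on the first two coordinates and zero on the others, so it is normal. We have $I-P_kP_k^H=ww^H$ with $w=\beta f_1-\sqrt{1-\beta^2}\,e_3$, and $\norm{S_kw}_2=\norm{S_k^Hw}_2=\eta\beta$. Thus both two-grid operators have norm $\eta^2\beta^2$ on every level.

We have $F=F_0$, where $F_L=0$ and $F_k=(ww^H+P_kF_{k+1}P_k^H)S_k$. By orthogonality,
\[
  \norm{Fx_0}_2^2=\sum_{k=0}^{L-1}|w^HS_kx_k|^2,\qquad x_{k+1}=P_k^HS_kx_k .
\]
For $x_0=e_1$ we get $x_k=\eta^k(1-\beta^2)^{k/2}e_1$, and hence
\[
  \norm{E_+}_2\ge\norm{Fe_1}_2^2\ge\eta^{2L}\bigl(1-(1-\beta^2)^L\bigr).
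\]
The same formula with $S_k^H$ in place of $S_k$ gives $\norm{G^Hx_0}_2^2$. In that case $x_1\in\spn\{e_1,e_3\}$ for every $x_0$. Since $S_1^He_1=-\eta f_2$ and $S_1^He_3=0$, the vector $S_1^Hx_1$ is a multiple of $f_2$ and is orthogonal to $w$. Then $x_2\in\spn\{e_3\}$ and $S_2^Hx_2=0$. So only the term $k=0$ contributes, and $\norm{G}_2=\eta\beta$.

Choosing $\eta^{2L}=1-(1-\beta^2)^L$, we conclude that for every $L$
\[
  \norm{E}_2\le\beta,\qquad\text{but}\qquad\norm{E_+}_2\ge1-2(1-\beta^2)^L .
\]
Exchanging the pre- and post-smoothers in $E_+$ gives the operator $GG^H$, whose norm is at most $\beta^2$. This exchange does not alter $S_kS_k^+=S_k^+S_k$. Hence the symmetrized smoothers, which together with the hierarchy determine all two-grid norms, do not determine whether the V-cycle converges uniformly.
\end{example}

\section{Conclusion}

For compatible hierarchies and strictly contractive normal smoothers, the equality of $\norm{E}_B$ and $\norm{E_+}_B$ is a two-grid phenomenon. With $L$ coarse levels and smoothers of angle at most $\theta$, the ratio $(1-\norm{E_+}_B)/(1-\norm{E}_B)$ lies between $1-s_L(\theta)$ and $1+s_L(\theta)$, and for one smoothing step both ends are sharp. As $L$ grows, these bounds approach those for smoothers that are not normal. More generally, the effect of changing the smoothers in any cycle is controlled by the largest hyperbolic distance on a single level. The extremal examples are algebraic constructions, so a particular discretization may have better constants. Our proofs use the $B$-orthogonality of the coarse-grid corrections and do not cover oblique ones.

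\end{document}
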